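# A Short Proof for Offline Multitask Representation Learning in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ishfaq et al. (2024), which bounds the model error and the suboptimality of the offline multitask algorithm MORL. We give a short, self-contained analysis whose only tail bound is Markov's inequality. The model-error bound is proved as stated. The suboptimality bound is false as stated, and we give a rank-three counterexample. When values are at most one, we prove it for the original algorithm and parameters, with a smaller right-hand side. For general rewards, the same proof applies after rescaling the penalty, and a different planning step attains the original inequality.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged trajectories. When the logs come from related tasks, one can pool them to learn a common representation. Low-rank MDPs (Agarwal et al., 2020) give a setting in which this can be analyzed. Ishfaq et al. (2024) proposed MORL, which fits all tasks jointly by maximum likelihood estimation (MLE) and then plans with an elliptical penalty. Their main result, Theorem 3.3, bounds (a) the average error of the fitted kernels and (b) the average suboptimality of the resulting policies.

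Their proof follows the single-task analysis of Uehara et al. (2022). It imports a decoupling lemma for the MLE and a two-sided concentration theorem for empirical covariance matrices. It then applies a one-step-back inequality with the population covariances of both the learned and the true features. In this work, we analyze the empirical penalty directly, which makes both imported results unnecessary.

**Our contributions.**

- **An elementary proof.** A likelihood ratio over two consecutive transitions shows that the penalty dominates the expected model error at the next step. An exchangeability argument shows that the penalty is small on average. The theorem then follows by telescoping.

- **A sharper bound.** We obtain part (a) exactly. When values are at most one, we obtain part (b) with two of its five terms, each reduced by a factor of order $\sqrt{\omega d}$. Here $d$ is the rank and $1/\omega$ is the smallest action probability of the behavior policies.

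- **A necessary correction.** Part (b) was stated for arbitrary per-step rewards in $[0,1]$, and we show that it fails in that generality. We give two repairs that cover all such rewards. One multiplies the penalty by the horizon. The other changes the planning step and keeps the original right-hand side.

## 2 Preliminary

**Episodic MDP.** An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, a fixed initial state $s_1$, kernels $P_h$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Kernels have densities with respect to a fixed measure. Policies are Markov and may be randomized. We write $x=(s,a)$ and $Pv(x)=\int P(s'\mid x)v(s')\,ds'$. The value function of $\pi$ at step $h$ is $V^\pi_{h,P,r}$, with $V^\pi_{H+1,P,r}=0$ and $V^\pi_{P,r}=V^\pi_{1,P,r}(s_1)$.

Total variation is half the $L^1$ distance, so

$$
|(P-Q)v(x)|\le(\sup v-\inf v)\,\|P(\cdot\mid x)-Q(\cdot\mid x)\|_{TV}. \tag{1}
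$$

We also use the standard simulation identity, valid for any bounded rewards:

$$
V^\pi_{P,r}-V^\pi_{P',r'}=\sum_{h=1}^H\mathbb E_{P,\pi}\Big[\big(r_h-r'_h+(P_h-P'_h)V^\pi_{h+1,P',r'}\big)(x_h)\Big]. \tag{2}
$$

Indeed, by the Bellman equation the $h$-th summand is $\mathbb E_{P,\pi}[r_h(x_h)+V^\pi_{h+1,P',r'}(s_{h+1})-V^\pi_{h,P',r'}(s_h)]$, and the value terms telescope.

**Definition 2.1 (Low-rank kernel).** A kernel has rank at most $d$ if $P(s'\mid x)=\langle\phi(x),\mu(s')\rangle$ for maps $\phi,\mu$ into $\mathbb R^d$. The maps are *normalized* if $\|\phi(x)\|_2\le1$ for all $x$ and $\|\int\mu(s)g(s)\,ds\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

### 2.1 Offline Multitask RL

There are $T$ tasks. Task $t$ has a known reward $r^t$ and unknown kernels $P^t_h(s'\mid x)=\langle\phi^*_h(x),\mu^{*,t}_h(s')\rangle$, where $\phi^*_h$ is common to all tasks. For each task, the data contain $n$ trajectories $(x_1^{i,t},\dots,x_H^{i,t},s_{H+1}^{i,t})$ of a fixed behavior policy $\pi^b_t$. All $nT$ trajectories are independent. We write

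$$
\|u\|_{t,h}^2=\mathbb E_{P^t,\pi^b_t}\big[u(x_h)^2\big].
$$

This expectation is over a fresh trajectory, with $u$ held fixed even if it depends on the data.

## 3 Upstream Offline Multitask Representation Learning

### 3.1 Algorithm Design

Let $\Phi$ and $\Psi$ be finite classes. A *candidate* is a tuple $Q=(Q^1,\dots,Q^T)$ of probability kernels $Q^t=\langle\phi,\mu^t\rangle$ with $\phi\in\Phi$ and $\mu^t\in\Psi$. There are at most $N=|\Phi||\Psi|^T$ candidates.

**Algorithm 1 (MORL with penalty scale $R$).**

1. For each $h$, choose a candidate $\hat P_h$, with factors $\hat\phi_h,\hat\mu^t_h$, that maximizes
$$\ell_h(Q)=\sum_{t=1}^T\sum_{i=1}^n\log Q^t(s^{i,t}_{h+1}\mid x^{i,t}_h).$$
2. For each $t$ and $h$, set
$$\hat\Sigma^t_h=\lambda I+\sum_{i=1}^n\hat\phi_h(x^{i,t}_h)\hat\phi_h(x^{i,t}_h)^\top,\qquad \hat b^t_h(x)=\min\Big\{\alpha\|\hat\phi_h(x)\|_{(\hat\Sigma^t_h)^{-1}},\,1\Big\}.$$
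3. For each $t$, return $\hat\pi_t\in\arg\max_\pi V^\pi_{\hat P^t,\,r^t-R\hat b^t}$.

The algorithm of Ishfaq et al. (2024) is the case $R=1$.

### 3.2 Theoretical Result on Upstream Task

We use their realizability assumption, coverage coefficient and parameters.

**Assumption 3.1 (Realizability).** All members of $\Phi$ and $\Psi$ are normalized, and $\phi^*_h\in\Phi$ and $\mu^{*,t}_h\in\Psi$ for all $h,t$.

**Definition 3.2 (Multitask relative condition number).** Given comparator policies $\pi_1,\dots,\pi_T$, let $C^*$ be the least constant, possibly infinite, such that for all $t$, $h$ and $\theta\in\mathbb R^d$,

$$
\mathbb E_{P^t,\pi_t}\big[\langle\phi_h^*(x_h),\theta\rangle^2\big]\le C^*\,\mathbb E_{P^t,\pi^b_t}\big[\langle\phi_h^*(x_h),\theta\rangle^2\big].
$$

Fix $\delta\in(0,1)$ and a constant $c>0$. Let $\omega=\sup_{t,h,s,a}1/\pi^b_{t,h}(a\mid s)$, and set

$$
L=\log\frac{2NnH}{\delta},\qquad \zeta_n=\frac{2L}{n},\qquad \lambda=cd\log\frac{NnH}{\delta},\qquad \alpha=\sqrt{2n\omega\zeta_n+\lambda d}.
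$$

The average suboptimality is $\mathrm{Gap}(\hat\pi)=\frac1T\sum_t\big(V^{\pi_t}_{P^t,r^t}-V^{\hat\pi_t}_{P^t,r^t}\big)$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds.*

*(a) With probability at least $1-\delta$, for all $h$,*

$$
\frac1T\sum_{t=1}^T\mathbb E_{P^t,\pi^b_t}\big\|\hat P^t_h(\cdot\mid x_h)-P^t_h(\cdot\mid x_h)\big\|_{TV}\le\sqrt{\frac{2\log(2|\Phi||\Psi|^TnH/\delta)}{nT}}.
$$

*(b) Let $\omega<\infty$ and $c\ge20$. Let $R\ge1$ be an upper bound on all true value functions $V^\pi_{h,P^t,r^t}$; the choice $R=H$ is always valid. With probability at least $1-\delta$, simultaneously for all comparators,*

$$
\mathrm{Gap}(\hat\pi)\le R\sqrt{\omega C^*}\left(H\alpha\sqrt{\frac{2d}{n}}+H^2\sqrt{\frac{\zeta_n}{T}}\right). \tag{3}
$$

Part (a) is the original statement. The original part (b) asserts that $\mathrm{Gap}(\hat\pi)\le\mathcal B$, where

$$
\mathcal B=\omega\alpha dH\sqrt{\frac{C^*}{n}}+2dH^2\sqrt{\frac{\lambda C^*}{n}}+\omega H^2\sqrt{\frac{dC^*\zeta_n}{T}}+\alpha\sqrt{\frac dn}+2H\sqrt{\frac{\omega\zeta_n}{T}}.
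$$

The right side of (3) is at most $R\sqrt{2/(\omega d)}$ times the sum of the first and third terms of $\mathcal B$. If there is only one action, the gap is zero, and otherwise $\omega\ge2$. So when values are at most one, (3) gives $\mathrm{Gap}(\hat\pi)\le\mathcal B$ for the unmodified algorithm, with no hidden constants.

**Proof outline.** Let $g_h(s)$ be the largest total variation error of $\hat P_h$ over the actions at $s$. The main step is the pointwise inequality $\hat P_hg_{h+1}\le\hat b_h$. In the learned model, each penalty therefore cancels the error of the following step, and only $g_1(s_1)$ remains. The comparator's penalties and errors are then bounded by their norms under the behavior policy. Appendices A and B contain the full proof.

## 4 General Rewards: A Counterexample and the Original Bound

Ishfaq et al. (2024) use $R=1$ while allowing values as large as $H$. In the proof of their Lemma 3.5, step (ii) bounds $-\hat b+Hf$ by $H(-\hat b+f)$, where $f$ is the model error. This is invalid when $H>1$ and $\hat b>0$, and the conclusion of part (b) itself fails.

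**Proposition 4.1.** *Fix $c>0$ and $\delta\in(0,1)$. For odd $n\to\infty$, there are instances satisfying Assumption 3.1 with $T=1$, $d=3$, $\omega=2$, $C^*\le2$ and $H=\Theta(\log n)$ on which $\mathcal B\to0$, while Algorithm 1 with $R=1$ has $\mathrm{Gap}(\hat\pi)=(H-1)/2$ with probability tending to one. This holds however ties are broken.*

Theorem 3.3(b) with $R=H$ is one repair. Its bound is at most $\mathcal B$ when $H\le\sqrt{\omega d/2}$, but it can be larger for longer horizons. To keep $\mathcal B$ for every horizon, one can use the likelihood-constrained planner of Uehara and Sun (2022), which is computationally more demanding. Replace steps 2 and 3 by

$$
\begin{gathered}
\mathcal V=\big\{(Q_h)_{h\le H}:\ \text{each } Q_h\text{ is a candidate with }\ell_h(Q_h)\ge\ell_h(\hat P_h)-2L\big\},\\
\tilde\pi\in\arg\max_{\pi'_1,\dots,\pi'_T}\ \min_{Q\in\mathcal V}\ \sum_{t=1}^TV^{\pi'_t}_{Q^t,r^t}.
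\end{gathered}
$$

**Proposition 4.2.** *Suppose Assumption 3.1 holds and $\omega<\infty$. For arbitrary per-step rewards in $[0,1]$, with probability at least $1-\delta$ and for all comparators,*

$$
\mathrm{Gap}(\tilde\pi)\le H^2\sqrt{\frac{\omega C^*\zeta_n}{2T}}\le\mathcal B.
$$

Both propositions are proved in Appendix C. Neither is used in the proof of Theorem 3.3.

## 5 Related Work

**Low-rank MDPs.** Agarwal et al. (2020) analyzed MLE-based representation learning, and Cheng et al. (2022) treated the online multitask problem. We take from Uehara et al. (2022) the plan of proving pessimism only at the initial state, with each model error charged to the preceding step. They assume that the total reward is at most one. Our Lemma A.4 is a form of their one-step-back idea for the true model. Comparison of empirical and population covariances, as in Zanette et al. (2021), still appears in recent analyses of elliptical bonuses (Zhou et al., 2026).

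**Likelihood bounds.** Applying Markov's inequality to a square-root likelihood ratio is classical (see Zhang, 2006), and Lemma A.1 is an instance. Bose et al. (2025) use a multitask MLE bound at the observed inputs. The closest idea to Lemma A.2 is in Huang and Cheng (2026). They bound next-step model error through fitted expectations at past inputs, for a non-elliptical bonus in online RL. Our two-transition calculation gives a bound of this kind with exactly the constant in MORL's $\alpha$.

**Exchangeability.** Mourtada and Rosasco (2022, Lemma 2) avoid matrix concentration in ridge regression by adding one fresh sample point, which gives a bound in expectation. Lemma A.3 extends their argument by adding $k$ points. This bounds the $k$-th moment and permits a union bound over $\Phi$.

**Comparison to Ishfaq et al. (2024).** Table 1 lists the changes to the argument. Their downstream analysis draws only on part (a), so Proposition 4.1 does not bear on it.

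| Step | Ishfaq et al. (2024) | This work |
|---|---|---|
| Model error | Tangent sequences and decoupling | Markov's inequality, one transition |
| Pessimism | Covariance concentration and one-step-back inequality | Markov's inequality, two transitions |
| Size of the penalty | Covariance concentration | Exchangeability |
| Change of policy | Regularized potential for $\phi^*$ and a distribution shift lemma | Definition of $C^*$ applied to one vector |

*Table 1: Ingredients of the two proofs.*

## 6 Conclusion

MORL can be analyzed without covariance concentration, and the direct argument also improves its bound. The penalty must, however, be scaled with the range of the value functions. We leave open whether a Markov reward penalty can attain $\mathcal B$ for all horizons and all per-step rewards in $[0,1]$.

## A Proof of the Upstream Guarantee

For a candidate $Q$, define

$$
f^t_{h,Q}(x)=\|Q^t(\cdot\mid x)-P^t_h(\cdot\mid x)\|_{TV},\qquad g^t_{h,Q}(s)=\max_af^t_{h,Q}(s,a),\qquad \Delta_h(Q)=\ell_h(Q)-\ell_h(P_h).
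$$

We omit the subscript $Q$ when $Q=\hat P_h$, and set $g^t_{H+1}=0$. Realizability gives $\Delta_h(\hat P_h)\ge0$. By the definition of $\omega$, every function $u$ satisfies

$$
\max_au(s,a)^2\le\omega\sum_a\pi^b_{t,h}(a\mid s)\,u(s,a)^2. \tag{4}
$$

### A.1 Supporting Lemmas

**Lemma A.1 (Model error).** *With probability at least $1-\delta/(2n)$, for all $h$ and all candidates $Q$,*
$$\Delta_h(Q)+n\sum_t\|f^t_{h,Q}\|_{t,h}^2\le2L.$$

**Lemma A.2 (The penalty dominates the next error).** *With probability at least $1-\delta/(2n)$, for all $t$, $h$ and $x$,*
$$\hat P^t_hg^t_{h+1}(x)\le\hat b^t_h(x).$$

**Lemma A.3 (Size of the penalty).** *Let $n\ge2$ and $c\ge20$. With probability at least $1-\delta/(2n)$, for all $h$,*
$$\frac1T\sum_t\|\hat b^t_h\|_{t,h}\le\alpha\sqrt{2d/n}.$$

**Lemma A.4 (Change of policy).** *We have $C^*\ge1$, and for all $t,h$ and all bounded $u\ge0$,*
$$\mathbb E_{P^t,\pi_t}\big[\max_au(s_h,a)\big]\le\sqrt{\omega C^*}\,\|u\|_{t,h}.$$

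### A.2 Proof of Theorem 3.3

Lemma A.1 with $Q=\hat P_h$ and the Cauchy–Schwarz inequality give

$$
\frac1T\sum_t\|f^t_h\|_{t,h}\le\sqrt{\zeta_n/T}. \tag{5}
$$

A mean is at most the corresponding $L^2$ norm, so this proves (a).

For (b), if $n=1$ then the right side of (3) exceeds $R$, because $\alpha^2\ge4\log2>1$, and there is nothing to prove. If $n\ge2$, Lemmas A.1–A.3 hold together with probability at least $1-3\delta/(2n)\ge1-\delta$. Work on this event. Fix a task, drop its index, and write $V^\pi=V^\pi_{P,r}$ and $\hat V^\pi=V^\pi_{\hat P,r-R\hat b}$.

Apply (2) along trajectories of the learned model. True values lie in $[0,R]$, so (1) and Lemma A.2 give

$$
\hat V^{\hat\pi}-V^{\hat\pi}
\le R\sum_h\mathbb E_{\hat P,\hat\pi}\big[f_h(x_h)-\hat b_h(x_h)\big]
\le R\sum_h\mathbb E_{\hat P,\hat\pi}\big[g_h(s_h)-g_{h+1}(s_{h+1})\big]
=Rg_1(s_1).
$$

Next apply (2) along trajectories of the true model. Penalized rewards lie in $[-R,1]$, so penalized values at step $h+1$ lie in an interval of length $2R(H-h)$. Hence the comparator $\pi$ satisfies

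$$
V^\pi-\hat V^\pi\le R\sum_h\mathbb E_{P,\pi}\big[\hat b_h(x_h)+2(H-h)f_h(x_h)\big].
$$

Add the two inequalities, use $\hat V^\pi\le\hat V^{\hat\pi}$, and apply Lemma A.4 to every term:

$$
V^\pi-V^{\hat\pi}\le R\sqrt{\omega C^*}\Big(\|f_1\|_{t,1}+\sum_h\|\hat b_h\|_{t,h}+\sum_h2(H-h)\|f_h\|_{t,h}\Big).
$$

Average over tasks using (5) and Lemma A.3. Since $1+\sum_h2(H-h)\le H^2$, this gives (3). ∎

## B Proof of Supporting Lemmas in Appendix A

The union bounds below use $HNe^{-L}=\delta/(2n)$.

### B.1 Proof of Lemma A.1

For densities $p,q$ at total variation distance $f$, the Cauchy–Schwarz inequality gives

$$
\int\sqrt{pq}=\int\sqrt{\min(p,q)\max(p,q)}\le\sqrt{(1-f)(1+f)}.
$$

Fix $h$ and $Q$. For a behavior trajectory of task $t$, let $Z_{h,Q}=\sqrt{Q^t(s_{h+1}\mid x_h)/P^t_h(s_{h+1}\mid x_h)}$. Then

$$
\mathbb E[Z_{h,Q}\mid x_h]\le\sqrt{1-f^t_{h,Q}(x_h)^2}. \tag{6}
$$

Jensen's inequality and $\sqrt{1-y}\le e^{-y/2}$ yield $\mathbb EZ_{h,Q}\le\exp(-\frac12\|f^t_{h,Q}\|^2_{t,h})$. The product of $Z_{h,Q}$ over the $nT$ independent trajectories is $e^{\Delta_h(Q)/2}$. Therefore

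$$
\mathbb E\exp\Big(\tfrac12\Delta_h(Q)+\tfrac n2\sum_t\|f^t_{h,Q}\|^2_{t,h}\Big)\le1.
$$

By Markov's inequality, the exponent exceeds $L$ with probability at most $e^{-L}$. Take a union bound over the at most $HN$ pairs $(h,Q)$. ∎

### B.2 Proof of Lemma A.2

The case $h=H$ is trivial. Fix $h<H$ and two candidates $Q,Q'$. Consider one behavior trajectory of task $t$, and write $g=g^t_{h+1,Q'}$. By (6), Jensen's inequality and (4),

$$
\mathbb E[Z_{h+1,Q'}\mid s_{h+1}]\le\sqrt{1-g(s_{h+1})^2/\omega}.
$$

The Markov property and the Cauchy–Schwarz inequality now give

$$
\begin{aligned}
\mathbb E[Z_{h,Q}Z_{h+1,Q'}\mid x_h]
&\le\int\sqrt{P^t_h(s\mid x_h)}\,\sqrt{Q^t(s\mid x_h)\big(1-g(s)^2/\omega\big)}\,ds\\
&\le\sqrt{1-Q^t[g^2](x_h)/\omega}\;\le\;\exp\Big(-\frac{Q^t[g^2](x_h)}{2\omega}\Big).
\end{aligned}
$$

The error at step $h+1$ is now averaged under the candidate kernel $Q^t$, as the lemma requires.

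It follows that $Z_{h,Q}Z_{h+1,Q'}\exp\big(Q^t[g^2](x_h)/(2\omega)\big)$ has mean at most one. So does its product over all trajectories. Apply Markov's inequality at level $e^{2L}$ and a union bound over $(h,Q,Q')$. Except with probability $HN^2e^{-2L}\le\delta/(2n)$, every such triple satisfies

$$
\Delta_h(Q)+\Delta_{h+1}(Q')+\frac1\omega\sum_{t,i}Q^t\big[(g^t_{h+1,Q'})^2\big](x^{i,t}_h)\le4L.
$$

Take $Q=\hat P_h$ and $Q'=\hat P_{h+1}$, so that both $\Delta$ terms are nonnegative. Fix $t$ and let $\theta=\int\hat\mu^t_h(s)g^t_{h+1}(s)\,ds$. Then $\hat P^t_hg^t_{h+1}=\langle\hat\phi_h,\theta\rangle$ and $\|\theta\|_2^2\le d$. By Jensen's inequality and the last display,

$$
\|\theta\|^2_{\hat\Sigma^t_h}=\sum_i\big(\hat P^t_hg^t_{h+1}(x^{i,t}_h)\big)^2+\lambda\|\theta\|_2^2\le4\omega L+\lambda d=\alpha^2.
$$

Hence $\hat P^t_hg^t_{h+1}(x)\le\alpha\|\hat\phi_h(x)\|_{(\hat\Sigma^t_h)^{-1}}$ for every $x$. The left side is also at most one. ∎

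### B.3 Proof of Lemma A.3

Let $k=\lceil3L\rceil$. Since $n\ge2$, we have $L\ge\log4>1$. Thus $k\le4L$ and $\lambda\ge20(L-\log2)\ge10L$, so $k\le0.4\lambda$.

Fix $h$, $t$ and $\phi\in\Phi$. Put $z_i=\phi(x_h^{i,t})$ for $i\le n$, and draw $k$ further independent copies $z_{n+1},\dots,z_{n+k}$. Define

$$
\Sigma=\lambda I+\sum_{i\le n}z_iz_i^\top,\qquad \Sigma_+=\lambda I+\sum_{i\le n+k}z_iz_i^\top,\qquad U_t=\mathbb E\big[z_{n+1}^\top\Sigma^{-1}z_{n+1}\mid\Sigma\big].
$$

We have $\Sigma_+\preceq\Sigma+kI\preceq1.4\,\Sigma$, and hence $\Sigma^{-1}\preceq1.4\,\Sigma_+^{-1}$.

The $n+k$ numbers $w_i=z_i^\top\Sigma_+^{-1}z_i$ are nonnegative and exchangeable. Their sum is $\operatorname{Tr}(I-\lambda\Sigma_+^{-1})\le d$. The expansion of $(\sum_iw_i)^k$ contains at least $n^k$ ordered products with distinct indices, and these all have the same mean. That mean is therefore at most $(d/n)^k$. Since the new points are independent of each other and of $\Sigma$,

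$$
\mathbb E\,U_t^k=\mathbb E\prod_{j=1}^kz_{n+j}^\top\Sigma^{-1}z_{n+j}\le1.4^k\,\mathbb E\prod_{j=1}^kw_{n+j}\le(1.4\,d/n)^k.
$$

By convexity, $\bar U=\frac1T\sum_tU_t$ satisfies the same moment bound. Markov's inequality gives

$$
\Pr(\bar U>2d/n)\le0.7^k\le e^{-L},
$$

because $0.7^3<1/e$. Take a union bound over $(h,\phi)$. For $\phi=\hat\phi_h$ we have $\|\hat b^t_h\|^2_{t,h}\le\alpha^2U_t$, so $\frac1T\sum_t\|\hat b^t_h\|_{t,h}\le\alpha\sqrt{\bar U}\le\alpha\sqrt{2d/n}$. ∎

### B.4 Proof of Lemma A.4

Drop the task index. For every bounded $v$, the function $P_hv$ is linear in $\phi^*_h$, so Definition 3.2 applies to it. Taking $v=1$ shows that $C^*\ge1$.

Now let $v(s)=\max_au(s,a)$. For $h\ge2$, Definition 3.2 and two uses of Jensen's inequality give

$$
\big(\mathbb E_{P,\pi}v(s_h)\big)^2\le\mathbb E_{P,\pi}\big[(P_{h-1}v)(x_{h-1})^2\big]\le C^*\,\mathbb E_{P,\pi^b}\big[(P_{h-1}v)(x_{h-1})^2\big]\le C^*\,\mathbb E_{P,\pi^b}\big[v(s_h)^2\big].
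$$

For $h=1$, the first expression is at most the last because $s_1$ is fixed and $C^*\ge1$. By (4), the last expression is at most $\omega C^*\|u\|^2_{t,h}$. ∎

## C Proofs for General Rewards

### C.1 Proof of Proposition 4.1

**The instance.** Let $n\ge3$ be odd, $m=\lceil2\log_2n\rceil$ and $H=7m$. The actions are $0$ and $1$, and the behavior policy is uniform. Each state other than $s_1$ consists of a location in $\{G,B,U\}$ and a sign $y=\pm1$. The reward is one at location $G$ and zero elsewhere. The class $\Phi$ contains one feature, which ignores the sign:

$$
\phi(G,\cdot)=e_1,\qquad\phi(B,\cdot)=\phi(U,0)=e_2,\qquad\phi(s_1,1)=\phi(U,1)=e_3,\qquad\phi(s_1,0)=\tfrac12(e_1+e_2).
$$

The class $\Psi$ contains three maps $\mu^\sigma$, for $\sigma\in\{0,1,-1\}$. Each coordinate of $\mu^\sigma$ is a probability distribution that draws the sign $y$ with probability $(1+\sigma y/n)/2$. The first coordinate has location $G$ and the second has location $B$. The third has location $U$ if $\sigma=0$, and location $G$ otherwise. The true model is $\mu^0$ at every step, so Assumption 3.1 holds.

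The comparator always plays $0$ and has value $(H-1)/2$. With probability $1/2$ the behavior policy starts with $0$, and its features then have the same law as the comparator's. Thus $C^*\le2$. Since $\alpha^2$, $\lambda$ and $H$ are $O(\log n)$, we get $\mathcal B=O((\log n)^{5/2}/\sqrt n)$.

A policy that starts with action $1$ never reaches $G$ in the true model, so its value is zero. It remains to show that $\hat\pi$ starts with $1$.

**The data.** With probability tending to one, both of the following hold.

- No trajectory begins with $m$ consecutive actions $1$. This fails with probability at most $n2^{-m}\le1/n$.
- At least $n/8$ trajectories enter $G$ at step $2$. Their number is $\mathrm{Binomial}(n,1/4)$.

By the first event, $e_3$ is not observed at step $m$, so the likelihoods at that step differ only through the signs. If $\sigma$ is the majority sign of the next states, the likelihood ratio of $\mu^\sigma$ to $\mu^0$ is at least

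$$
\Big(1+\frac1n\Big)\Big(1-\frac1{n^2}\Big)^{(n-1)/2}\ge\Big(1+\frac1n\Big)\Big(1-\frac1{2n}\Big)>1.
$$

Hence every MLE at step $m$ sends $e_3$ to $G$.

For $h\ge2$, the matrix $\hat\Sigma_h$ is diagonal, and by the second event its first entry is at least $n/8$. The penalty at $G$ is then at most $\alpha\sqrt{8/n}$, which is at most $1/4$ for large $n$.

**The planned policy.** In the learned model, the policy that always plays $1$ is at $G$ from step $m+1$ onward. Its penalized value is at least $-m+\frac34(H-m)=H/2$. Starting with action $0$ gives penalized value at most $(H-1)/2$. Therefore $\hat\pi$ starts with $1$, and its gap is $(H-1)/2$. ∎

### C.2 Proof of Proposition 4.2

Work on the event of Lemma A.1. It gives $\Delta_h(\hat P_h)\le2L$, so the true model lies in $\mathcal V$. Every $Q\in\mathcal V$ has $\Delta_h(Q_h)\ge-2L$, so the same lemma gives $\sum_t\|f^t_{h,Q_h}\|^2_{t,h}\le2\zeta_n$.

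Since the true model lies in $\mathcal V$, the definition of $\tilde\pi$ yields

$$
\sum_tV^{\tilde\pi_t}_{P^t,r^t}\ge\min_{Q\in\mathcal V}\sum_tV^{\tilde\pi_t}_{Q^t,r^t}\ge\min_{Q\in\mathcal V}\sum_tV^{\pi_t}_{Q^t,r^t}.
$$

Let $Q$ attain the last minimum. Its values at step $h+1$ lie in $[0,H-h]$. By (2), (1), Lemma A.4 and the Cauchy–Schwarz inequality,

$$
\mathrm{Gap}(\tilde\pi)\le\frac1T\sum_t\big(V^{\pi_t}_{P^t,r^t}-V^{\pi_t}_{Q^t,r^t}\big)\le\sqrt{\omega C^*}\sum_h\frac{H-h}{T}\sum_t\|f^t_{h,Q_h}\|_{t,h}\le\frac{H^2}{2}\sqrt{\frac{2\omega C^*\zeta_n}{T}}.
$$

This is the claimed bound, and it is at most the third term of $\mathcal B$. ∎
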